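# SHARP QUANTUM CVAR ESTIMATION: ALL TAIL LEVELS AT ONCE, WITH THE OPTIMAL CONSTANT

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional value-at-risk (CVaR) scores a random reward by its average over the worst $\alpha$ fraction of outcomes. Its quantum query complexity has been known up to logarithmic factors, for one tail level fixed in advance. We show that accuracy $\varepsilon$ with failure probability $\delta$ costs $\Theta(\log(1/\delta)/(\sqrt\alpha\,\varepsilon))$ queries, and that the level need not be chosen in advance: one run attains the optimal error at every level. We also determine the leading constant. For $\alpha\le1/2$ and $\varepsilon\le\delta\to0$, the complexity is
$$(1+o(1))\sqrt{\frac{1-\alpha}{\alpha}}\;\frac{\ln(1/\delta)}{\varepsilon}.$$
On a given distribution, the same algorithm replaces the square root by a tail standard deviation, which we prove is the locally optimal constant. As an application, we determine the minimax regret of quantum CVaR bandits up to a universal factor.

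## 1 Introduction

A risk-sensitive learner compares options by their bad outcomes. When the criterion is CVaR, the cost of learning is governed by the cost of estimating the CVaR of one distribution. Write $Q(\alpha,\varepsilon,\delta)$ for the number of quantum queries needed to do this within $\varepsilon$, with probability $1-\delta$, for every distribution on $[0,1]$.

Anonymous (2026) proved that $Q=\widetilde\Theta(1/(\sqrt\alpha\,\varepsilon))$. The best upper bound we know is in the arXiv paper of the same title (Jannapureddy & Tseng, 2026, Lemma 2):
$$Q\le1920\,(B+2)\frac{\ln((B+2)/\delta)}{\sqrt\alpha\,\varepsilon},\qquad B=\Big\lceil\log_2\frac4{\alpha\varepsilon}\Big\rceil .$$
The lower bound in both is $1/(16\sqrt\alpha\,\varepsilon)$. Both estimators search for the $\alpha$-quantile at full precision. This search produces the logarithmic overhead and ties each run to one level.

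We instead estimate the whole shortfall curve $t\mapsto\mathbb E(t-X)_+$. After a reweighting that needs only rough quantiles, the underlying random variables trace a curve of length at most one in $L^2$. Such a curve is close to a space of bounded dimension. The remainder is cheap to estimate, and in bounded dimension all directions can be estimated with the same error exponent as one direction.

Table 1: Comparison with earlier bounds, where $L=\log(1/(\alpha\varepsilon))$. Regret is for $K$ arms and horizon $T$.

| | Anonymous (2026) | Jannapureddy & Tseng (2026) | This paper |
|---|---|---|---|
| $\sqrt\alpha\,\varepsilon Q$, upper bound | $O(L^2\log\frac L\delta)$ | $O(L\log\frac L\delta)$ | $O(\log\frac1\delta)$ |
| $\sqrt\alpha\,\varepsilon Q$, lower bound | $1/16$ | $1/16$ | $\Omega(\log\frac1\delta)$ |
| Leading constant | not determined | not determined | exact for $\varepsilon\le\delta\to0$ |
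| Levels per run | one | one | all |
| Regret | $\widetilde O(K/\sqrt\alpha)$ | $\widetilde O(K/\sqrt\alpha)$ | $\Theta\big(\frac K{\sqrt\alpha}\log(1+\frac{T\sqrt\alpha}K)\big)$ |

**Contributions.**

- An estimator that uses $O(n\log(1/\delta))$ queries and has error at most $1/(n\sqrt\alpha)$ at all levels simultaneously (Theorem 4).
- A refinement with the optimal leading constant, which adapts to the unknown distribution (Theorem 6 and Corollary 7).
- Lower bounds with the same constant, in the worst case and near every distribution (Theorem 9).
- Matching regret bounds for all $K\ge2$, $T$ and $\alpha$ (Theorems 8 and 10).

## 2 Preliminaries

**The Rockafellar-Uryasev form.** Let $X\sim\nu$ have finite support in $[0,1]$. Define
$$F(t)=\mathbb P(X<t),\qquad G(t)=\mathbb E(t-X)_+=\int_0^tF,\qquad q_\beta=\max\{t\in[0,1]:F(t)\le\beta\}.$$
For $\alpha\in(0,1]$, the lower-tail CVaR is (Rockafellar & Uryasev, 2000)
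$$C_\alpha=\max_{t\in[0,1]}\phi_\alpha(t),\qquad\phi_\alpha(t)=t-G(t)/\alpha. \tag{1}$$
Since $\phi_\alpha'=1-F/\alpha$ almost everywhere, $q_\alpha$ is a maximizer and $\phi_\alpha'\le1$.

**Tail standard deviation.** Let $S(t)$ be the standard deviation of $(t-X)_+$, let $\bar\alpha=\min\{\alpha,1/2\}$, and put
$$\sigma_\alpha(\nu)=\frac{S(q_\alpha)}{\alpha},\qquad v_\alpha=\frac{\sqrt{\bar\alpha(1-\bar\alpha)}}{\alpha}\in\Big[\frac1{2\sqrt\alpha},\frac1{\sqrt\alpha}\Big].$$
Appendix A shows that, for $t\le t'$ and $\beta\ge\alpha$,
$$0\le S(t')-S(t)\le(t'-t)\sqrt{F(t')},\qquad S(q_\beta)\le v_\alpha\sqrt{\alpha\beta}. \tag{2}$$
In particular $\sigma_\alpha(\nu)\le v_\alpha$.

**Quantum access model.** As in the earlier work, we are given a unitary $O$ with $O|0\rangle=|\psi\rangle=\sum_x\sqrt{\nu(x)}|x\rangle|\psi_x\rangle$, where the unit vectors $|\psi_x\rangle$ are arbitrary. A query is one use of $O$ or $O^\dagger$, possibly controlled. All other operations are free. Query counts are worst-case: a subroutine whose promise fails is stopped at its budget.

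Throughout, $\delta\le1/2$. We write $\|\cdot\|$ for the $L^2(\nu)$ norm of a function and $|\cdot|$ for the Euclidean norm.

**Estimation primitives.** Amplitude estimation with median amplification estimates $\sqrt{F(t)}$ within $\eta\le1$, with probability $1-\delta$, in $O(\eta^{-1}\log(1/\delta))$ queries (Brassard et al., 2002). We also need a special case of Tang (2025, Theorem I.3). Appendix A includes a short proof.

**Lemma 1 (Several means; Tang).** *Let $Y_1,\dots,Y_d$ be known real functions of $X$ with $\|Y_i\|\le s$. With probability $1-\delta$, all their means can be estimated within $\eta$ using $O(d^{3/4}(s/\eta)\log(d/\delta))$ queries. No queries are needed if $\eta\ge s$.*

## 3 Quantum CVaR estimation

### 3.1 All tail levels for the price of one

The first ingredient divides $[0,1]$ according to the order of magnitude of $F$.

**Lemma 2 (Rough quantiles).** *Let $0\le J\le N$ be integers. With $O(2^J(N-J+1)^2\log(1/\delta))$ queries one can find $1\ge b_0\ge\dots\ge b_J\ge0$ such that, with probability $1-\delta$, for every $j$,*
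$$F(b_j)\le4^{1-j},\qquad q_\alpha\le b_j+2^{j-N}\quad\text{for all }\alpha\le4^{-j}. \tag{3}$$

Put $b_{J+1}=0$. Let $w=2^{j-1}$ on $(b_{j+1},b_j]$ and $w=0$ elsewhere, and define
$$f_t(x)=\int_0^tw(s)\mathbf 1\{x<s\}\,ds.$$
Under (3) we have $w\sqrt F\le1$. Minkowski's inequality then gives the first of the properties
$$\|f_t-f_{t'}\|\le|t-t'|,\qquad f_0=0,\qquad0\le f_t\le2^J. \tag{4}$$
The weights can be undone. For $t\le b_j$,
$$(t-x)_+=\sum_{i=j}^J2^{1-i}\big(f_{t\wedge b_i}(x)-f_{t\wedge b_{i+1}}(x)\big), \tag{5}$$
and the absolute values of the coefficients sum to at most $8\cdot2^{-j}$. A uniform error in $\mathbb Ef_t$ therefore becomes an error in $G$ that shrinks in the tail.

The second ingredient estimates all the means $\mathbb Ef_t$. Write $\pi_k(t)=2^{-k}\lfloor2^kt\rfloor$, so that $\pi_{-1}=0$ on $[0,1]$.

**Lemma 3 (Chaining).** *Suppose (4) holds, and let $k_0\ge-1$ be an integer. With probability $1-\delta$, the means $\mathbb E[f_t-f_{\pi_{k_0}(t)}]$ can be estimated within $\eta$, for all $t\in[0,1]$ at once, using $O(2^{-k_0/8}\eta^{-1}\log(1/\delta))$ queries.*

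> **Algorithm 1: CVaRCurve**
>
> 1. Find $b_0,\dots,b_J$ by Lemma 2 and form the functions $f_t$.
> 2. Estimate $\mathbb Ef_t$ for all $t$.
> 3. For a level $\alpha\in(4^{-j-1},4^{-j}]$ with $j\le J$, substitute these estimates into (5) to obtain $\hat G$ on $[0,b_j]$. Return $\hat C_\alpha=\sup_{0\le t\le b_j}\,(t-\hat G(t)/\alpha)$, clipped to $[0,1]$. For smaller levels return $0$.

Only the last step involves $\alpha$, and it makes no queries.

**Theorem 4 (Simultaneous CVaR estimation).** *For every $n\ge1$, Algorithm 1 can be run with $O(n\log(1/\delta))$ queries so that, with probability $1-\delta$,*
$$|\hat C_\alpha-C_\alpha|\le\frac1{n\sqrt\alpha}\qquad\text{for all }\alpha\in(0,1].$$

The proofs are in Appendix B.

### 3.2 The sharp constant

The cost in Lemma 3 decays with $k_0$. The leading constant is therefore decided by a bounded number of grid points, which the next lemma handles.

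**Lemma 5 (Sharp estimation in bounded dimension).** *For every $d\ge1$ and $\gamma\in(0,1/2)$ there is $A=A(d,\gamma)$ with the following property. Let $Y=(Y_1,\dots,Y_d)$ be known functions with $\|Y_i\|\le1$ and $\sup|Y_i|\le B$, where $B\ge1$. If $n\ge AB\delta^{-2/3}$, then $(1+\gamma)n\ln(A/\delta)$ queries give $\hat\mu$ such that, with probability $1-\delta$,*
$$|\langle a,\hat\mu-\mathbb EY\rangle|\le\frac{\operatorname{sd}\langle a,Y\rangle+\gamma|a|}{n}\qquad\text{for all }a\in\mathbb R^d.$$

The dimension enters the query count only inside the logarithm. The proof (Appendix C) runs the operator of Kothari & O'Donnell (2023) at unit variance, in superposition over all directions, under a radial window. Handling several directions matters even at one level, because (1) can have a whole interval of maximizers.

**Theorem 6 (Sharp simultaneous estimation).** *For every $\gamma\in(0,1/2)$ there is $A_\gamma$ with the following property. For all $n\ge1$ and $\delta$, Algorithm 1 can be run with at most $(1+\gamma)n\ln(A_\gamma/\delta)$ queries so that, with probability $1-\delta$,*
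$$|\hat C_\alpha-C_\alpha|\le\frac1n\left(\frac{S(q_{\alpha+4\sqrt\alpha/n})}{\alpha}+\frac\gamma{\sqrt\alpha}\right) \tag{6}$$
*for all $\alpha\in(0,1]$ with $n\sqrt\alpha\ge A_\gamma\delta^{-2/3}$.*

For fixed $\nu$ and $\alpha$, the first term in the bracket equals $\sigma_\alpha(\nu)$ once $n$ is large. The algorithm is not told this quantity. Combining the upper bounds with Section 5 gives the query complexity.

**Corollary 7 (Query complexity of CVaR).** *The following hold uniformly in $\alpha\in(0,1]$.*

*(i) For $\delta\le1/3$ and $\varepsilon$ below a universal constant, $Q=\Theta\big(\log(1/\delta)/(\sqrt\alpha\,\varepsilon)\big)$.*

*(ii) As $\delta\to0$, uniformly in $\varepsilon\le\delta$,*
$$Q(\alpha,\varepsilon,\delta)=(1+o(1))\,\frac{v_\alpha\ln(1/\delta)}{\varepsilon}.$$

*(iii) As $\varepsilon,\delta\to0$ in any manner, the ratio of $Q$ to $v_\alpha\ln(1/\delta)/\varepsilon$ lies between $1-o(1)$ and $2+o(1)$.*

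Both results are proved in Appendix D.

## 4 Bandit algorithms

There are $K\ge2$ arms, each with its own oracle. Let $\Delta_i$ be the CVaR gap between a best arm and arm $i$. Each of $T$ queries addresses a classically chosen arm $I_t$, and the regret is $\sum_t\Delta_{I_t}$. This is the convention of Wan et al. (2023) and Anonymous (2026).

**Theorem 8 (Regret).** *For all $K$, $T$ and $\alpha$, there is a policy whose expected regret on every instance is*
$$O\Big(\frac K{\sqrt\alpha}\log\Big(1+\frac{T\sqrt\alpha}K\Big)\Big).$$

The previous bound was $O\big(\frac K{\sqrt\alpha}\log\frac T\alpha\,\log(KT\log\frac T\alpha)\big)$ (Jannapureddy & Tseng, 2026, Theorem 5). The policy is the usual optimistic one, driven by Theorem 4. Appendix E follows the approach of Liu et al. (2026) for the mean, charging an overestimate only for the queries it causes.

## 5 Lower bounds

**Theorem 9 (Estimation lower bound).** *Let $\varepsilon,\delta\to0$ in any manner.*

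*(i) Uniformly in $\alpha\in(0,1]$, we have $Q\ge(1-o(1))\,v_\alpha\ln(1/\delta)/\varepsilon$.*

*(ii) Fix $\alpha$, $\nu$, and an open neighborhood $\mathcal U$ of $\nu$ among distributions with the same support. Any algorithm that has error at most $\varepsilon$ with probability $1-\delta$ throughout $\mathcal U$ needs $(1-o(1))\,\sigma_\alpha(\nu)\ln(1/\delta)/\varepsilon$ queries.*

The proof rotates the oracle continuously. The probability that the output lies in a fixed short interval is a trigonometric polynomial in the angle. Locally, it is at most $\delta$ outside a short arc, and Chebyshev's extremal inequality limits how large it can be inside. The same inequality gives a regret bound, through the truncation argument of Liu et al. (2026) and Hu et al. (2026).

**Theorem 10 (Regret lower bound).** *For all $K\ge2$, $T\ge1$ and $\alpha\in(0,1]$, every policy has expected regret $\Omega\big(\frac K{\sqrt\alpha}\log(1+\frac{T\sqrt\alpha}K)\big)$ on some instance.*

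Both proofs are in Appendix F.

## 6 Implications and applications

**Beyond CVaR.** Law-invariant coherent risk measures have the form $\rho=\inf_{\mu\in\mathcal M}\int C_\alpha\,d\mu(\alpha)$, where $\mathcal M$ is a family of probability measures on $(0,1]$ (Kusuoka, 2001). On the event of Theorem 4, substituting $\hat C_\alpha$ estimates every such $\rho$ within
$$\sup_{\mu\in\mathcal M}\int\min\Big\{1,\frac1{n\sqrt\alpha}\Big\}\,d\mu(\alpha).$$
The risk measure may be chosen after the queries have been made.

### 6.1 Limitations

(i) The constant is exact only in the limit of Corollary 7(ii). If $\varepsilon$ and $\delta$ tend to zero with no relation between them, we determine it within a factor of two. (ii) We do not compute $A_\gamma$, so no practical crossover follows. (iii) We count queries only, and rewards are bounded.

## 7 Related work

**Quantum estimation of risk measures.** Woerner & Egger (2019) gave circuits for CVaR. The closest results are those in Table 1. We take from them the two-point hard family and the observation that small tail amplitudes save a factor $\sqrt\alpha$. Li et al. (2026) learn a distribution in Wasserstein distance with $\widetilde O(1/\varepsilon)$ queries. That covers all levels, but gives CVaR error $\widetilde O(1/(n\alpha))$ from $n$ queries.

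**Mean and phase estimation.** Multivariate mean estimation by the Fourier method of Jordan (2005) is due to Cornelissen et al. (2022). Tang (2025) combined it with the Kothari-O'Donnell operator. Chaining (Dudley, 1967) was applied to classical mean estimators by Bartl & Mendelson (2025), and Wiegand (2003) used a multilevel decomposition for quantum parametric integration. Prolate and Kaiser windows are known tools for high-confidence phase and amplitude estimation (Imai & Hayashi, 2009; Berry et al., 2024). Concentration on balls goes back to Slepian (1964). Our lower bounds use the polynomial method (Beals et al., 2001), as Mande & de Wolf (2026) do for phase estimation.

**Quantum bandits.** For the mean, Liu et al. (2026) proved the minimax regret $\Theta(K\log(1+T/K))$, and Hu et al. (2026) treat bounded variance. For CVaR best-arm identification, Jannapureddy & Tseng (2026) close the $\sqrt K$ gap left by Anonymous (2026), so we do not revisit that problem.

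## 8 Conclusion and future work

To leading order, estimating the CVaR curve costs as much as estimating one of its points in the worst case. It remains to extend the exact constant to $\delta\ll\varepsilon$, and to find the optimal constant at a fixed confidence level.

## A Preliminaries: proofs

**Proof of (2).** The variable $(t-X)_+$ is a 1-Lipschitz function of $(t'-X)_+$, so its variance is no larger. The difference of the two variables lies between $0$ and $(t'-t)\mathbf 1\{X<t'\}$. This proves the first claim.

The variable $(q_\beta-X)_+$ lies in $[0,1]$ and has mean $a\le\beta$. Its variance is at most $a(1-a)\le\bar\beta(1-\bar\beta)$. The last expression is concave in $\beta$ and vanishes at $0$, so it is at most $(\beta/\alpha)\bar\alpha(1-\bar\alpha)=\alpha\beta v_\alpha^2$. ∎

Identify $h\in L^2(\nu)$ with the vector $h(X)|\psi\rangle$. The reflection $R=2|\psi\rangle\langle\psi|-I$ acts by $Rh=2\mathbb Eh-h$. For a known real function $y$, the Kothari-O'Donnell operator
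$$W_y=R\,\frac{1+iy}{1-iy}$$
costs two queries. We use an approximate form of their description of its eigenvectors.

**Lemma 11.** *Let $\tau\in\mathbb R$ satisfy $|\tau y|\le1/2$ everywhere, and put $z=(y-\tau)/(1+\tau y)$. For every integer $k\ge0$,*
$$\big\|W_y^k(1-iz)-e^{2ik\arctan\tau}(1-iz)\big\|\le2k|\mathbb Ez|.$$

*Proof.* We have $1\pm iz=(1\pm iy)(1\mp i\tau)/(1+\tau y)$. Hence
$$W_y(1-iz)=\frac{1+i\tau}{1-i\tau}\,R(1+iz)=e^{2i\arctan\tau}(1-iz+2i\,\mathbb Ez).$$
This is the case $k=1$. Since $W_y$ is unitary, the general case follows by telescoping. ∎

**Proof of Lemma 1.** The estimate $0$ has error at most $s$. We show how to reduce an error bound $\xi\le s$ to $\xi/2$, with failure probability $\delta'$, in $O(d^{3/4}(s/\xi)\log(d/\delta'))$ queries. Giving the $l$-th step from the end the failure probability $\delta2^{-l}$ and summing the costs then proves the lemma.

Subtract the current estimates, so that the means satisfy $|\mu_i|\le\xi$ and $\|Y_i\|\le2s$. Consider the uniform superposition over $u\in\{-M,\dots,M\}^d$ with phases $e^{i\langle u,\mu\rangle/\xi}$. It is a product of phase-estimation states. For a large absolute constant $M$, a Fourier measurement of coordinate $i$ gives $\mu_i$ within $\xi/2$ with probability at least $0.9$. It suffices to prepare this state within distance $0.1$, since we can then take coordinatewise medians of $O(\log(d/\delta'))$ runs.

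For constants $A,A'$ chosen below, set
$$k=\Big\lceil\frac{A'd^{3/4}s}{\xi}\Big\rceil,\qquad y=\frac{\langle u,Y\rangle}{2k\xi},\qquad m=\frac{AM\sqrt d}k,\qquad\rho=\frac{ms}\xi .$$
Then $m\le\rho\le AM/(A'd^{1/4})$, and we take $A'\ge AM$ so that $\rho\le1$. The coordinates of $u$ are independent and centered. By Markov's inequality, $|\mathbb Ey|\le m$ and $\|y\|\le\rho$ for all but a $2/A^2$ fraction of the $u$.

Let $y'$ be $y$ clipped to $[-\frac1{4m},\frac1{4m}]$, so that $|y-y'|\le my^2$. For a nonexceptional $u$, the number $\tau=\mathbb Ey'$ satisfies $|\tau-\mathbb Ey|\le m\rho^2$. Thus $|\tau|\le2m$ and $|\tau y'|\le1/2$.

Apply Lemma 11 to $y'$ and $\tau$. We have $\|z\|\le2\rho$. Since $z(1+\tau y')$ has mean zero, $|\mathbb Ez|=|\tau\,\mathbb E[y'z]|\le4m\rho^2$. Also $|\arctan\tau-\mathbb Ey|=O(m\rho^2)$. Therefore
$$\big\|W_{y'}^k1-e^{i\langle u,\mu\rangle/\xi}\,1\big\|=O(\rho+km\rho^2)=O\Big(\frac{AM}{A'}+\frac{(AM)^3}{A'^2}\Big).$$
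Apply $W_{y'}^k$ to $|\psi\rangle$, controlled on $u$. This uses $2k+1$ queries in total. The exceptional $u$ contribute $O(1/A)$ to the distance. Choosing $A$ and then $A'$ large makes the distance at most $0.1$. ∎

## B Proofs for Section 3.1

**Proof of Lemma 2.** Fix $j$. To test a point $t$, estimate $\sqrt{F(t)}$ within $2^{-j}/4$. Call $t$ low if the estimate is at most $\frac32\,2^{-j}$, and high otherwise. If the estimate is accurate, low implies $F(t)\le4^{1-j}$ and high implies $F(t)>4^{-j}$.

Put $\ell=2^{j-N}$. Bisect the multiples of $\ell$ in $[0,1+\ell]$, declaring $0$ low and $1+\ell$ high. After at most $N-j+1$ tests we have a low point $b_j$ with $b_j+\ell$ high. This gives (3). Replacing each $b_j$ by $\max_{i\ge j}b_i$ orders the points and preserves (3).

Give each test at scale $j$ the failure probability $\delta2^{j-J-1}/(N-j+1)$. These sum to at most $\delta$. The cost is $O\big(\sum_{j\le J}2^j(N-j+1)^2\log(1/\delta)\big)$, and the sum is within a constant of its last term. ∎

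**Proof of Lemma 3.** At level $k$ there are $2^k$ increments $f_{l2^{-k}}-f_{(l-1)2^{-k}}$, each of norm at most $2^{-k}$. For each $k>k_0$, estimate their means by Lemma 1, with accuracy $\eta_k=\eta/(2(k+1)^2)$ and failure probability $\delta2^{-k-1}$. For all large $k$ we have $\eta_k\ge2^{-k}$, and we use the estimate $0$ at no cost. The total cost is
$$O\Big(\sum_{k>k_0}2^{-k/4}(k+1)^3\,\eta^{-1}\log\tfrac1\delta\Big)=O\big(2^{-k_0/8}\eta^{-1}\log\tfrac1\delta\big).$$
In $L^2$ we have $f_t-f_{\pi_{k_0}(t)}=\sum_{k>k_0}(f_{\pi_k(t)}-f_{\pi_{k-1}(t)})$. Each term is zero or a level-$k$ increment. Summing the corresponding estimates gives error at most $\sum_k\eta_k\le\eta$ for every $t$. ∎

**Proof of Theorem 4.** Take $J=N$ with $2n\le2^N<4n$. In Step 2 use Lemma 3 with $k_0=-1$ and $\eta=1/(32n)$. Give each step the failure probability $\delta/2$. The cost is $O(n\log(1/\delta))$.

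For $\alpha\le n^{-2}$ the claim is trivial. Otherwise the index $j$ in Step 3 satisfies
$$2^j\le\alpha^{-1/2},\qquad2^{-j}<2\sqrt\alpha, \tag{7}$$
and so $j\le J$. By (3) and $\phi_\alpha'\le1$,
$$\phi_\alpha(q_\alpha\wedge b_j)\ge C_\alpha-2^{j-N}. \tag{8}$$
By (5) and (7), $|\hat G-G|\le16\sqrt\alpha\,\eta$ on $[0,b_j]$. Hence $|\hat C_\alpha-C_\alpha|\le2^{j-N}+16\eta/\sqrt\alpha\le1/(n\sqrt\alpha)$. ∎

## C Proof of Lemma 5

Implied constants in this appendix depend on $d$ and $\gamma$ but not on $A$, which is chosen last. Put $\lambda=B/n\le\delta^{2/3}/A$.

*Step 1 (normalization).* Append $d$ independent fair signs to the sample, using Hadamard gates, and add $\gamma$ times the $i$-th sign to $Y_i$. Call the result $Y'$. It has the same mean $\mu$ as $Y$. Its covariance $\Sigma$ satisfies
$$\Sigma\succeq\gamma^2I,\qquad\sqrt{a^\top\Sigma a}\le\operatorname{sd}\langle a,Y\rangle+\gamma|a|. \tag{9}$$
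We have $\|Y'_i\|=O(1)$ and $\|Y'_iY'_j\|=O(B)$. Apply Lemma 1 to each of these functions separately. With at most $\gamma n\ln(1/\delta)$ queries in all, and failure probability $\delta/2$, we obtain $\tilde\mu=\mu+O(1/n)$ and a symmetric matrix $\tilde\Sigma=\Sigma+O(\lambda)$. Condition on success.

For large $A$, the matrix $\tilde\Sigma$ is at least $\gamma^2I/2$. The vector $Z=\tilde\Sigma^{-1/2}(Y'-\tilde\mu)$ and its mean $\zeta$ satisfy
$$|\zeta|=O(1/n),\qquad\mathbb EZZ^\top=I+O(\lambda),\qquad\sup|Z|=O(B).$$

*Step 2 (a linear phase).* Let $c\ge0$ and $|u|\le c+1$. We construct a circuit with at most $2n(c+1)+O(B)$ queries that maps $|0\rangle$ to $e^{in\langle u,\zeta\rangle}|0\rangle$, up to error $O((c+1)\lambda)$. For $u=0$ use the identity.

Otherwise put $y=\langle u,Z\rangle/|u|$ and $m=\mathbb Ey=O(1/n)$. Then $\mathbb Ey^2=1+O(\lambda)$. Apply Lemma 11 with $\tau=m/2$, which is allowed because $\sup|\tau y|=O(\lambda)$. The identities
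$$z=y-\frac{\tau(1+y^2)}{1+\tau y}=y-\tau(1+y^2)+\frac{\tau^2y(1+y^2)}{1+\tau y}$$
give
$$\|z-y\|=O(\lambda),\qquad\mathbb Ez=m-\tfrac m2\big(2+O(\lambda)\big)+O(B/n^2)=O(\lambda/n).$$
Take $k=\lfloor n|u|\rfloor$. Since $2\arctan\tau=m+O(n^{-3})$ and $km=n\langle u,\zeta\rangle+O(1/n)$, the vector $\chi=(1-iy)/\sqrt2$ satisfies
$$\big\|W_y^k\chi-e^{in\langle u,\zeta\rangle}\chi\big\|=O((c+1)\lambda),\qquad\|\chi\|=1+O(\lambda).$$

To prepare $\chi$, choose an integer $1\le r=O(B)$ such that $\vartheta=\pi/(4r+2)$ satisfies $\sin\vartheta\cdot\sup|\chi|\le1$. One query and a controlled one-qubit gate produce a state whose flagged part is $(\sin\vartheta)\chi$. Its amplitude-amplification angle is $\vartheta(1+O(\lambda))$. After $r$ rounds the angle is $\pi/2+O(\lambda)$. This gives a unitary $V$, with $O(B)$ queries, that prepares $\chi$ within $O(\lambda)$.

The required circuit is $V^\dagger W_y^kV$. Pad it to a common length, so that $u$ affects only query-free gates. It can then be run in superposition over $u$ at the same cost.

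*Step 3 (the window).* Fix the Fourier transform $g$ of a smooth, nonnegative, nonzero function supported in the unit ball of $\mathbb R^d$. Define
$$\kappa(x)=g(x)\cos\big(c\sqrt{x\cdot x-1}\big).$$
This is an entire function on $\mathbb C^d$, because cosine is even. For any complex vector $p$,
$$(\operatorname{Im}\sqrt{p\cdot p})^2=\tfrac12\big(|p\cdot p|-\operatorname{Re}(p\cdot p)\big)\le|\operatorname{Im}p|^2.$$
Taking $p=(x,i)$ bounds the cosine by $e^{c(|\operatorname{Im}x|+1)}$.

The Paley-Wiener theorem says that an entire function is the Fourier transform of a smooth function supported in $\{|u|\le b\}$ exactly when it is $O_l((1+|x|)^{-l}e^{b|\operatorname{Im}x|})$ for every $l$. Hence $\kappa(x)=\int\varphi(u)e^{-i\langle u,x\rangle}du$ for a smooth $\varphi$ supported in $\{|u|\le c+1\}$.

For real $x$, the cosine is at most $1$ in absolute value when $|x|\ge1$. It is at least $\frac12e^{c\sqrt{1-\gamma^2}}$ when $|x|\le\gamma$. Therefore
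$$\frac{\int_{|x|>1}|\kappa|^2}{\int|\kappa|^2}\le A_0\,e^{-2c\sqrt{1-\gamma^2}},\qquad A_0=\frac{4\int|g|^2}{\int_{|x|\le\gamma}|g|^2}.$$
Choose $2c=\ln(8A_0/\delta)/\sqrt{1-\gamma^2}$, so that this ratio is at most $\delta/8$.

*Step 4 (measurement).* Prepare the normalized state $\varphi$, apply Step 2 controlled on $u$, and measure the Fourier variable $x$. With exact phases, the density of $x$ would be proportional to $|\kappa(x-n\zeta)|^2$. We would then have $|x-n\zeta|\le1$ except with probability $\delta/8$.

A finite register suffices for $u$. Partition the ball into small cells, and on each cell use the value of $\varphi$ and the circuit at one point. Since $n|\zeta|=O(1)$, this changes the ideal state by an arbitrarily small amount in $L^2$, uniformly in $\zeta$. The Fourier measurement restricts to a POVM on the span of the cell indicators.

The error from Step 2 is $O(\ln(8A_0/\delta)\,\delta^{2/3}/A)=O(\sqrt\delta/A)$. For large $A$, the actual state is therefore within $\sqrt{\delta/8}$ of the ideal one. By the triangle inequality for the failure amplitude,
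$$\mathbb P(|x-n\zeta|>1)\le\big(2\sqrt{\delta/8}\big)^2=\delta/2.$$

Output $\hat\mu=\tilde\mu+\tilde\Sigma^{1/2}x/n$. Then $\hat\mu-\mu=\tilde\Sigma^{1/2}(x-n\zeta)/n$. On success, for all $a$,
$$|\langle a,\hat\mu-\mu\rangle|\le\frac{\sqrt{a^\top\tilde\Sigma a}}n\le\frac{(1+\gamma)\sqrt{a^\top\Sigma a}}n .$$
For large $A$, the number of queries is at most
$$\gamma n\ln(1/\delta)+2n(c+1)+O(B)\le(1+2\gamma)n\ln(A/\delta).$$
Running the construction with $\gamma/4$ in place of $\gamma$ and $(1+\gamma/4)n$ in place of $n$, and using (9), proves the lemma. ∎

## D Proofs of Theorem 6 and Corollary 7

**Proof of Theorem 6.** We prove the theorem with $49\gamma$ in place of $\gamma$, which suffices.

*Step 1 (parameters and cost).* Let $J$ be the largest integer with $2^J\le n\delta^{2/3}/A_\gamma$. If $J<0$, no level is covered and there is nothing to prove. Otherwise (7) shows that every covered level has $j\le J$. Put $N=\lceil\log_2(n/\gamma)\rceil$. We make three calls, each with failure probability $\delta/3$.

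1. Apply Lemma 2. With $\rho=n/2^J\ge A_\gamma$, its cost is $O(n\rho^{-1}\log^2(4\rho/\gamma)\log(1/\delta))$. This is at most $\gamma n\ln(1/\delta)$ for large $A_\gamma$.
2. Apply Lemma 3 with $\eta=\gamma/n$. Choose $k_0$, depending only on $\gamma$, so that $2^{-k_0}\le\gamma$ and the cost is at most $\gamma n\ln(1/\delta)$.
3. Apply Lemma 5 with $d=2^{k_0}$, $Y_l=f_{l/d}$ and $B=2^J$. Its hypotheses follow from (4) when $A_\gamma\ge3A(d,\gamma)$.

The total cost is at most $(1+3\gamma)n\ln(A_\gamma/\delta)$. Estimate $\mathbb Ef_t$ by adding the estimates of $\mathbb Ef_{\pi_{k_0}(t)}$ and $\mathbb E[f_t-f_{\pi_{k_0}(t)}]$. Assume that all three calls succeed.

*Step 2 (error in the shortfall).* Fix a covered level $\alpha$ and $t\le b_j$. Write (5) as $\sum_la_lf_{t_l}$, where $\sum_l|a_l|\le16\sqrt\alpha$. Rounding each $t_l$ to $\pi_{k_0}(t_l)$ gives a combination $\langle a',Y\rangle$ with
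$$|a'|\le16\sqrt\alpha,\qquad\operatorname{sd}\langle a',Y\rangle\le S(t)+16\gamma\sqrt\alpha.$$
By Lemma 5, its estimation error is at most $(S(t)+32\gamma\sqrt\alpha)/n$. The remainders add at most $16\gamma\sqrt\alpha/n$. Thus
$$|\hat G(t)-G(t)|\le\frac{S(t)+48\gamma\sqrt\alpha}n. \tag{10}$$

*Step 3 (error in the maximum).* Put $\beta=\alpha+4\sqrt\alpha/n$. Evaluate (10) at $q_\alpha\wedge b_j$. By (8), the monotonicity of $S$, and $2^{j-N}\le\gamma/(n\sqrt\alpha)$,
$$\hat C_\alpha\ge C_\alpha-\frac{S(q_\beta)}{\alpha n}-\frac{49\gamma}{n\sqrt\alpha}.$$

For the other direction, let $\Phi(t)=\phi_\alpha(t)+S(t)/(\alpha n)$. For $t\le q_\beta$ we have $\Phi(t)\le C_\alpha+S(q_\beta)/(\alpha n)$. On $(q_\beta,b_j]$ we have $F>\beta$, so $\phi_\alpha'\le-4/(n\sqrt\alpha)$. On the same interval, (2), (3) and (7) show that $S$ is $4\sqrt\alpha$-Lipschitz. Hence $\Phi$ does not increase there, and the bound on $\Phi$ holds on all of $[0,b_j]$. Together with (10), this proves (6). ∎

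**Proof of Corollary 7.** The lower bounds follow from Theorem 9(i). In part (i), if $\delta$ is above the small constant that theorem requires, first take the median of a constant number of runs.

The upper bound in (i) is Theorem 4 with $n=1/(\sqrt\alpha\,\varepsilon)$.

For (ii), fix $\gamma$ and take $n=(1+3\gamma)v_\alpha/\varepsilon$. Then $n\sqrt\alpha\ge1/(2\varepsilon)\ge1/(2\delta)$, so Theorem 6 covers $\alpha$ once $\delta$ is small in terms of $\gamma$. By (2), the error is at most $v_\alpha(\sqrt{1+8\varepsilon}+2\gamma)/n$. This is at most $\varepsilon$ when $4\varepsilon\le\gamma$. Let $\delta\to0$ and then $\gamma\to0$.

For (iii), fix a small $\delta_0$. The median of an odd number $k$ of runs, each failing with probability $\delta_0$, fails with probability at most $(4\delta_0)^{k/2}$. Hence
$$Q(\alpha,\varepsilon,\delta)\le\Big(\frac{2\ln(1/\delta)}{\ln(1/(4\delta_0))}+2\Big)Q(\alpha,\varepsilon,\delta_0).$$
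Eventually $\varepsilon\le\delta_0$, so (ii) applies to the last factor. Let $\varepsilon,\delta\to0$ and then $\delta_0\to0$. ∎

## E Proof of Theorem 8

Put $\Lambda=K/\sqrt\alpha$. If $T\le4\Lambda$, the trivial regret bound $T$ suffices. Otherwise let $p=\Lambda/T$ and $\delta_r=\min\{p^2,4^{-r}\}$.

The $r$-th call on an arm estimates its CVaR within $2^{-r}$, with failure probability $\delta_r$. By Theorem 4 it costs $c_r=O(2^r\alpha^{-1/2}\log(1/\delta_r))$ queries. The arm's index then becomes the estimate plus $2^{-r}$. All indices start at $+\infty$. The policy always calls an arm of largest index, and stops at query $T$ even if a call is unfinished. For the analysis, draw the outcomes of all possible calls in advance.

Fix a best arm. Since $\delta_r\le p2^{-r}$, the probability that any of its calls fails is at most $p$. That event contributes at most $pT=\Lambda$ to the expected regret. Arms with $\Delta_i\le p$ together contribute at most $\Lambda$.

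Now let $\Delta_i>p$, and let $r_i$ be the least $r$ with $2^{1-r}<\Delta_i$. Then $2^{r_i}\le4/\Delta_i<4/p$. The first $r_i$ calls therefore incur regret $O(\alpha^{-1/2}\log(1/p))$.

If the best arm's calls all succeed, call $r+1$ on arm $i$, for $r\ge r_i$, can occur only if call $r$ failed. These later calls have expected regret at most
$$\sum_r\delta_rc_{r+1}=O\Big(\alpha^{-1/2}\sum_r2^{-r}\big(r+\log\tfrac1p\big)\Big)=O\big(\alpha^{-1/2}\log\tfrac1p\big).$$
Summing over arms gives $O(\Lambda\log(T/\Lambda))$. ∎

## F Proofs for Section 5

**Lemma 12.** *Let $P$ be a trigonometric polynomial of degree at most $D$ with $0\le P\le1$. Let $h,r\in(0,1]$ and $|a|\le h$. If $P\le\delta$ on $[-r,r]\setminus[a-h,a+h]$, then*
$$P(0)\le2\delta\exp\Big(2\tan\tfrac h2\cdot\Big(D+2+\frac{\ln(4/\delta)}r\Big)\Big).$$

*Proof.* Let $\mathsf T_m$ be the Chebyshev polynomial. We use two classical facts. First, $\mathsf T_m(1+2s^2)=\cosh(2m\operatorname{arsinh}s)$. Second, a real polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $\mathsf T_m$ on $[1,\infty)$.

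Take $m=\lceil\ln(4/\delta)/(2r)\rceil$ and
$$L(\theta)=\mathsf T_m\Big(\frac{2\cos\theta+1-\cos r}{1+\cos r}\Big)^2\Big/\;\mathsf T_m\big(1+2\tan^2\tfrac r2\big)^2.$$
Then $0\le L\le L(0)=1$. Since $\operatorname{arsinh}\tan(r/2)\ge r/2$, we have $L\le4e^{-2mr}\le\delta$ for $r\le|\theta|\le\pi$.

The product $U=PL$ is nonnegative and has degree $D'\le D+2+\ln(4/\delta)/r$. On the circle it is at most $\delta$ outside the arc $[a-h,a+h]$. Write $U(a+x)+U(a-x)=p(\cos x)$, where $p$ is an algebraic polynomial of degree at most $D'$. Then $|p|\le2\delta$ on $[-1,\cos h]$. Rescaling this interval to $[-1,1]$ gives
$$P(0)\le p(\cos a)\le2\delta\,\mathsf T_{D'}\big(1+2\tan^2\tfrac h2\big)\le2\delta e^{2D'\tan(h/2)}.\qquad∎$$

**Proof of Theorem 9.**

*A rotating oracle.* Let $O_\theta$ be a fixed oracle followed by a rotation through $\theta$ in a fixed plane. The entries of $O_\theta$, its inverse and their controlled versions are trigonometric polynomials of degree at most one. Every output probability of a $T$-query algorithm is therefore a trigonometric polynomial of degree at most $2T$.

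Suppose the algorithm is correct for $|\theta|\le r\le1$. Suppose also that the CVaR $C(\theta)$ is continuously differentiable there, with $|C'|\ge2\sigma>0$. Fix an integer $M$ and divide $[C(0)-\varepsilon,C(0)+\varepsilon]$ into $M$ equal intervals. At $\theta=0$, one of them, $I$, contains the output with probability at least $1/(2M)$.

Let $P(\theta)$ be the probability of an output in $I$. For $|\theta|\le r$, we have $P(\theta)\le\delta$ unless $C(\theta)$ is within $\varepsilon$ of $I$. The exceptional angles form an interval that contains $0$ and has length at most $2h$, where $h=(1+1/M)\varepsilon/(2\sigma)$. When $h\le1$, Lemma 12 gives
$$2T\ge\frac{\ln(1/(4M\delta))}{2\tan(h/2)}-2-\frac{\ln(4/\delta)}r.$$
Since $M$ is arbitrary, it follows that
$$T\ge(1-o(1))\frac{\sigma\ln(1/\delta)}\varepsilon\qquad\text{as }\delta\to0\text{ and }\frac\varepsilon{\sigma r}\to0. \tag{11}$$

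*Part (i).* Put mass $\sin^2\vartheta$ at $0$ and the rest at $1$. While $\sin^2\vartheta\le\alpha$, the CVaR is $1-\sin^2\vartheta/\alpha$. Let $\vartheta_*=\arcsin\sqrt{\bar\alpha}\le\pi/4$. For a small fixed $\gamma$, take $\vartheta=(1-\gamma)\vartheta_*+\theta$ and $r=\gamma\vartheta_*$. By concavity of the sine, for $|\theta|\le r$,
$$|C'|=\frac{\sin2\vartheta}\alpha\ge(1-2\gamma)\frac{\sin2\vartheta_*}\alpha=2(1-2\gamma)v_\alpha.$$
Since $v_\alpha\vartheta_*\ge1/(2\sqrt2)$, the condition in (11) holds uniformly in $\alpha$. Apply (11) and let $\gamma\to0$.

*Part (ii).* We may assume $\sigma_\alpha(\nu)>0$. Write $q=q_\alpha$. If $\alpha<1$, then $F(q)\le\alpha<\mathbb P(X\le q)$. If the first inequality is an equality, move a small mass from below $q$ to $q$. This stays in $\mathcal U$, makes both inequalities strict, and changes $\sigma_\alpha$ arbitrarily little. We may therefore assume that $q_\alpha$ is constant near $\nu$. For $\alpha=1$ this is automatic.

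Let $y=((q-X)_+-G(q))/S(q)$. The vectors $1$ and $y$ are orthonormal. Rotating in their plane gives, for small $\theta$, an oracle for the distribution $(\cos\theta+y\sin\theta)^2\nu\in\mathcal U$. By (1),
$$C'(0)=-\frac2\alpha\,\mathbb E[y\,(q-X)_+]=-2\sigma_\alpha(\nu).$$
For any $\sigma<\sigma_\alpha(\nu)$, (11) now applies with a small fixed $r$. ∎

**Proof of Theorem 10.** Use the two-point family above and put $h=\vartheta_*/6=\Theta(\sqrt\alpha)$. In the baseline instance, arm 1 has angle $5.5h$ and all other arms have angle $6h$. In an alternative, one arm $i\ge2$ instead has angle $6h-\theta$ with $\theta\in[h,4h]$, which makes it best. In all these instances, every suboptimal arm has gap at least a universal constant $c>0$.

Let $\mathcal R>0$ bound the policy's expected regret on these instances. Put $\delta=2\mathcal R/(cT)$ and $\Lambda=K/\sqrt\alpha$. If $\delta$ exceeds a small universal constant, then $\mathcal R=\Omega(T)$. This suffices because $T\ge\Lambda\ln(1+T/\Lambda)$.

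Otherwise put $m=\delta T/(K-1)\le T/2$. In the baseline, some arm $i\ge2$ receives at most $m/2$ queries in expectation. Let $P(\theta)$ be the probability that this arm receives at most $m$ queries when its angle is $6h-\theta$. The event can be decided by stopping before the count exceeds $m$. Hence $P$ is a trigonometric polynomial of degree at most $2m$.

Markov's inequality gives $P(0)\ge1/2$. In an alternative, the event forces regret at least $cT/2$, so $P\le\delta$ on $[h,4h]$. Apply Lemma 12 to $P(\theta)P(-\theta)$, with $a=0$ and $r=4h$. Since $\tan(h/2)\le h$,
$$\ln\frac1{8\delta}\le2h(4m+2)+\frac12\ln\frac4\delta.$$
For small $\delta$, this gives $\ln(1/\delta)=O(hm)=O(\mathcal R/\Lambda)$. Writing $y=\mathcal R/\Lambda$, we obtain
$$1+\frac T\Lambda=1+\frac{2y}{c\delta}\le1+\frac{2y}c\,e^{O(y)}\le e^{O(y)}.$$
Hence $\mathcal R=\Omega(\Lambda\log(1+T/\Lambda))$. ∎
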